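# A Short Proof that the SDP for Multi-level Crossing Minimization Implies the Cycle, Dome Path, 3-Claw and Even Claw Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main polyhedral theorem of Chimani, Hungerländer, Jünger and Mutzel on multi-level crossing minimization. The theorem concerns inequalities attached to cycles, dome paths and $q$-claws that lie between two consecutive levels. It says that their semidefinite relaxation implies all of these, apart from the claw inequalities with odd $q\ge5$.

We read the crossing variables as distances between unit vectors. Each inequality then follows by moving two tokens along the subgraph in question. The argument does not use the Lovász–Schrijver cuts of the relaxation, so the theorem holds without them. We also show that the exception is necessary: for odd $q\ge 5$, every $q$-claw inequality is violated by a feasible point of the full relaxation.

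## 1 Introduction

In multi-level crossing minimization (MLCM), the vertices of a graph are distributed over parallel lines, and each line is to be ordered so that few straight edges cross. This is the central optimization step in the drawing method of Sugiyama et al. [12].

Jünger et al. [10] modeled MLCM as an integer linear program (ILP) and derived inequalities from cycles, claws and dome paths on two levels. Healy and Kuusik [8] obtained further constraints from the *vertex-exchange graph*, whose nodes are pairs of vertices on a common level. For two levels, Buchheim et al. [3] expressed transitivity by quadratic equations. This places the problem on a face of a cut polytope and makes *semidefinite programming (SDP)* applicable. Maximum cut models are also used for storyline drawings, see [6]. Hungerländer and Rendl [9] strengthened the SDP for ordering problems by the matrix cuts of Lovász and Schrijver [11].

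Chimani et al. [4] applied this relaxation to any number of levels. Their main polyhedral result [4, Theorem 3.4 and Corollary 3.2] is that it implies the inequalities of [10], except those for $q$-claws with odd $q\ge5$.

**Contribution.** We prove this result in full from one elementary lemma. The proof needs no induction, no case distinction on the vertex numbering, and no result of [4] or [10]. It also uses one constraint class fewer: the discussion after Corollary 3.2 in [4] regards every class of the relaxation as necessary, whereas we do without the matrix cuts. In addition, we give an explicit feasible point showing that the odd claws with $q\ge5$ must be excluded. The proofs of [4] are deferred to an appendix that was not available to us, nor was the journal version. Our comparison therefore rests on the main text of [4].

The tools are known ones. The vector form of the SDP goes back to Goemans and Williamson [7], and squared distances on a centrally symmetric set of unit vectors are used, e.g., in [1]. Our token moves are the edges of the vertex-exchange graph [8]. The fact that exchanging the tokens costs at least 1 is an instance of triangle inequalities implying the cycle inequalities of the cut polytope [2, 5]. The regular simplex is the standard example violating odd clique inequalities, cf. [5]. What we add is the choice of walks, the treatment of dome paths without matrix cuts, and the embedding of the simplex into the relaxation.

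Throughout, $G=(V,E)$ is a *proper level graph*: $V$ is partitioned into levels $V_1,\dots,V_p$, and every edge joins two consecutive levels. We write edges as $il$, without orientation. A *position* is an ordered pair $(i,j)$ of distinct vertices on the same level.

## 2 The ILP Formulation

Each position has a variable $x_{ij}=1-x_{ji}$, indicating that $i$ precedes $j$. Each unordered pair of disjoint edges $e,f$ between the same two levels has a crossing variable $c(e,f)$. The relaxation (LP) minimizes the sum of the crossing variables subject to $0\le x,c\le1$ and

$$0\le x_{ij}+x_{jk}-x_{ik}\le1\qquad\text{for distinct } i,j,k \text{ on one level},\tag{2.1}$$

$$|x_{ij}-x_{lm}|\le c(il,jm)\qquad\text{for positions }(i,j),(l,m)\text{ with } il,jm\in E.\tag{2.2}$$

We now list the inequalities of [10], which are (3.15)–(3.19) in [4]. They refer to subgraphs *between two consecutive levels*. This restriction is needed for validity, since a 4-cycle on three levels can be drawn without crossings. For such a subgraph $H$, let $c(H)$ be the sum of $c(e,f)$ over all unordered pairs of disjoint edges of $H$.

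*Cycles.* Let $C$ be a cycle of length $2n\ge4$. Name its vertices consecutively by the residues modulo $2n$, starting anywhere, and let $e_i$ join $i$ and $i+1$. The inequalities are

$$c(C)\ge n-1,\tag{2.3}$$

$$\sum_{j=2}^{2n-2}c(e_0,e_j)+c(e_1,e_{-1})\ge1.\tag{2.4}$$

*Claws.* A $q$-claw $W_q$ has distinct vertices $o,a_1,\dots,a_q,b_1,\dots,b_q$ and edges $oa_i$ and $a_ib_i$ for $1\le i\le q$. The inequalities are

$$c(W_q)\ge\begin{cases}q(q-2)/4& q\text{ even},\\ (q-1)^2/4& q\text{ odd},\end{cases}\tag{2.5}$$

$$\sum_{i\ne j}c(oa_i,a_jb_j)\ge1\qquad\text{for } q=3.\tag{2.6}$$

The sum in (2.6) contains only the six disjoint pairs of an inner and an outer edge. As $c\ge0$, the bound extends to any larger set of pairs.

*Dome paths.* Let $i,l,j,m,k$ be a path, so that $i,j,k$ lie on one level and $l,m$ on the other. The inequality is

$$|x_{ij}-2x_{ik}+x_{jk}|\le c(il,jm)+c(jl,km).\tag{2.7}$$

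We assume nothing about the numbering of $i,j,k$. For $i<j<k$, the six lines of [4, (3.19)] are the two signs of (2.7) for the triples $(i,j,k)$, $(i,k,j)$ and $(j,i,k)$.

## 3 The Semidefinite Program

**3.1 The relaxation in vector form.** Put $y_{ij}=2x_{ij}-1$ and collect these variables for $i<j$ in a vector $y$. The relaxation $(\mathrm{SDP}_i)$ of [4] replaces each product $y_{ij}y_{lm}$ by an entry $y_{ij,lm}$ of a matrix $Y$. It requires

$$Z=\begin{pmatrix}1&y^T\\ y&Y\end{pmatrix}$$

to be positive semidefinite with unit diagonal, and imposes three classes of constraints:

- the *3-cycle equations* $y_{ij,jk}-y_{ij,ik}-y_{ik,jk}=-1$ for $i<j<k$ on one level;
- the *triangle inequalities* $\varepsilon_1z_{\alpha\beta}+\varepsilon_2z_{\beta\gamma}+\varepsilon_3z_{\alpha\gamma}\le1$ for distinct indices $\alpha,\beta,\gamma$ of $Z$ and signs with $\varepsilon_1\varepsilon_2\varepsilon_3=-1$;
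- the *matrix cuts*, which linearize $(1\pm(y_{ij}+y_{jk}-y_{ik}))(1\pm y_{lm})\ge0$.

Thus $Z$ is the Gram matrix of unit vectors $h$ (for the first row) and $v_{ij}$, $i<j$. Set $v_{ji}:=-v_{ij}$, and let $U$ consist of $\pm h$ and the vectors of all positions. Expanding the inner products shows that the three classes are equivalent, respectively, to

$$\|v_{ij}+v_{jk}+v_{ki}\|=1,\tag{3.8}$$

$$\|u+v+w\|\ge1\qquad\text{for all }u,v,w\in U,\tag{3.9}$$

$$\langle h\pm(v_{ij}+v_{jk}+v_{ki}),\ h\pm v_{lm}\rangle\ge0.\tag{3.10}$$

The order of $i,j,k$ is immaterial, because permuting them changes at most the sign of $v_{ij}+v_{jk}+v_{ki}$. In (3.9) we need not ask for distinct rows of $Z$, because the inequality is automatic when two of the unit vectors are equal or opposite.

Define the *distance* $d(u,v):=\frac12(1-\langle u,v\rangle)$. In a drawing, the edges $il$ and $jm$ cross exactly when $y_{ij}y_{lm}=-1$. Hence the point $(x,c)$ represented by $Z$ is

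$$x_{ij}=d(-h,v_{ij}),\qquad c(il,jm)=d(v_{ij},v_{lm}),\tag{3.11}$$

and the objective of $(\mathrm{SDP}_i)$ is the sum of these crossing values. The formula for $c$ is unchanged if we exchange the two edges or the two levels.

**3.2 Implied inequalities.** We can now state the results. All proofs are given in the appendix.

THEOREM 3.1. *Let unit vectors $h$ and $v_{ij}=-v_{ji}$ satisfy (3.8) and (3.9). Then the point (3.11) is feasible for* (LP). *For all cycles, claws and dome paths between two consecutive levels, it satisfies (2.3)–(2.7), except possibly (2.5) for odd $q\ge5$.*

Since the two objectives agree, we get the following.

COROLLARY 3.1. *With or without the matrix cuts, $(\mathrm{SDP}_i)$ is at least as tight as* (LP) *strengthened by (2.3)–(2.7), where (2.5) is omitted for odd $q\ge5$.*

The exception cannot be removed.

THEOREM 3.2. *Let $W_q$ be a $q$-claw between two consecutive levels of $G$, with $q\ge4$. Then $(\mathrm{SDP}_i)$, including the matrix cuts, has a feasible point with $c(W_q)=q(q-2)/4$. For odd $q$, this point violates (2.5) by $1/4$.*

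**3.3 Moving two tokens.** Think of a position as the places of two tokens. A *move* leads from a position $(i,j)$ to a position $(l,m)$ with $il,jm\in E$, and it *costs* $c(il,jm)$. Every move can be reversed at the same cost. A *walk* is a sequence of moves, and its cost is the sum of their costs.

LEMMA 3.1. *Assume (3.8) and (3.9).*

(a) *The distance $d$ satisfies the triangle inequality on $U$. For distinct $i,j,k$ on one level,*
$$d(v_{ij},v_{ik})+d(v_{ik},v_{jk})=d(v_{ij},v_{jk}).$$

(b) *A walk from $(i,j)$ to $(l,m)$ costs at least $d(v_{ij},v_{lm})$. In particular, a walk from $(i,j)$ to $(j,i)$ costs at least 1.*

To prove Theorem 3.1, it remains to choose suitable walks. A dome path needs one walk of two moves, and a claw needs one such walk for each pair of legs. On a cycle, we exchange the tokens once for (2.4) and $n-1$ times for (2.3).

## 4 Conclusions

The proof shows what each part of the relaxation contributes. The triangle inequalities give the cycle and 3-claw inequalities. Together with the 3-cycle equations they give the dome path inequalities, and together with semidefiniteness they give the even claw inequalities. The matrix cuts are not needed for any of these, and they do not suffice for odd claws with $q\ge5$. They may still improve the bound in other ways, cf. [9].

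## References

[1] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *Proc. STOC'05*, pages 573–581, 2005.

[2] F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36:157–173, 1986.

[3] C. Buchheim, A. Wiegele, and L. Zheng. Exact algorithms for the quadratic linear ordering problem. *INFORMS Journal on Computing*, 22(1):168–177, 2010.

[4] M. Chimani, P. Hungerländer, M. Jünger, and P. Mutzel. An SDP approach to multi-level crossing minimization. In *Proc. ALENEX'11*. SIAM, 2011. Journal version in *ACM Journal of Experimental Algorithmics*, 17, 2012. Numbers refer to the conference version.

[5] M. M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[6] A. Dobler, M. Jünger, P. J. Jünger, J. Meffert, P. Mutzel, and M. Nöllenburg. Revisiting ILP models for exact crossing minimization in storyline drawings. arXiv:2409.02858, 2024.

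[7] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

[8] P. Healy and A. Kuusik. The vertex-exchange graph: A new concept for multi-level crossing minimisation. In *Proc. GD'99*, volume 1731 of *LNCS*, pages 205–216. Springer, 1999.

[9] P. Hungerländer and F. Rendl. Semidefinite relaxations of ordering problems. *Mathematical Programming*, 140:77–97, 2013.

[10] M. Jünger, E. K. Lee, P. Mutzel, and T. Odenthal. A polyhedral approach to the multi-layer crossing minimization problem. In *Proc. GD'97*, volume 1353 of *LNCS*, pages 13–24. Springer, 1997.

[11] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization*, 1:166–190, 1991.

[12] K. Sugiyama, S. Tagawa, and M. Toda. Methods for visual understanding of hierarchical system structures. *IEEE Transactions on Systems, Man, and Cybernetics*, 11(2):109–125, 1981.

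## Appendix: Proofs

### Proof of Lemma 3.1

For unit vectors $u,v,w$ we have

$$d(u,v)+d(v,w)-d(u,w)=\tfrac14\left(\|u-v+w\|^2-1\right).$$

On $U=-U$ this is nonnegative by (3.9). For $(u,v,w)=(v_{ij},v_{ik},v_{jk})$ it is zero by (3.8). This proves (a).

By (3.11), the cost of a move is the distance between the vectors of its two positions. So (b) follows from the triangle inequality and $d(v,-v)=1$. ∎

### Proof of Theorem 3.1

*The constraints of* (LP). Distances lie in $[0,1]$, so $0\le x,c\le1$. By (3.8) and Cauchy–Schwarz, $|\langle h,v_{ij}+v_{jk}-v_{ik}\rangle|\le1$, which is (2.1). The triangle inequality for $-h,v_{ij},v_{lm}$ gives

$$|x_{ij}-x_{lm}|\le d(v_{ij},v_{lm})\tag{A.1}$$

for any two positions, and this contains (2.2). (For (2.2), the only triangle inequalities used are the linearizations of $(1\pm y_{ij})(1\pm y_{lm})\ge0$ on consecutive levels. So this paragraph also proves [4, Theorem 3.2].)

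*Dome paths.* Apply (A.1), then Lemma 3.1(a), and then Lemma 3.1(b) to the walk $(i,j)\to(l,m)\to(j,k)$:

$$|x_{ij}-2x_{ik}+x_{jk}|\le d(v_{ij},v_{ik})+d(v_{ik},v_{jk})=d(v_{ij},v_{jk})\le c(il,jm)+c(jl,km).$$

*Claws.* Put $w_i:=v_{ob_i}$. The walk $(o,b_j)\to(a_i,a_j)\to(b_i,o)$ shows that
$$c(oa_i,a_jb_j)+c(oa_j,a_ib_i)\ge d(w_j,-w_i).$$
Summing over $i<j$ gives

$$c(W_q)\ge\sum_{i\ne j}c(oa_i,a_jb_j)\ge\sum_{i<j}\frac{1+\langle w_i,w_j\rangle}{2}=\frac{q(q-2)+\|w_1+\dots+w_q\|^2}{4}.\tag{A.2}$$

The squared norm is nonnegative, which gives (2.5) for even $q$. It equals 1 for $q=1$, and it is at least 1 for $q=3$ by (3.9). This gives (2.5) for $q\in\{1,3\}$, as well as (2.6).

*Cycles, inequality (2.4).* Let the first token go back and forth on $e_0$ while the second runs from $2$ to $2n-1$, and then advance both:

$$(0,2)\to(1,3)\to(0,4)\to\dots\to(1,2n-1)\to(2,0).$$

The cost of this walk is the left-hand side of (2.4). It is at least 1, since the walk exchanges the tokens.

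*Cycles, inequality (2.3).* Fix $t\in\{1,\dots,n-1\}$. We exchange tokens placed at $(0,2t)$ in two stages.

First, both tokens move in the same direction. The positions $(i,i+2t)$, $i\in\mathbb Z_{2n}$, form a closed walk of cost

$$P_t:=\sum_{i\in\mathbb Z_{2n}}c(e_i,e_{i+2t}).$$

The positions $(0,2t)$ and $(n,n+2t)$ cut it into two halves. The cheaper half joins them at cost at most $P_t/2$.

Second, the tokens move in opposite directions. The positions $(t+s,t-s)$, $s=1,\dots,n-1$, form a walk of cost

$$Q_t:=\sum_{s=1}^{n-2}c(e_{t+s},e_{t-s-1}).$$

It visits $(n,n+2t)$ at $s=n-t$ and $(2t,0)$ at $s=t$, so it joins these two positions at cost at most $Q_t$.

By Lemma 3.1(b), $P_t/2+Q_t\ge1$. We now sum over $t$.

- The sums $P_t$ contain only pairs $\{e_i,e_j\}$ with $i+j$ even. Each such pair occurs twice in total, once for each order.
- The sums $Q_t$ contain only pairs with $i+j$ odd. Each occurs at most once, because $i+j\equiv2t-1\pmod{2n}$ determines $t$, and no edge appears twice within one $Q_t$.

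As $c\ge0$, we conclude that

$$c(C)\ge\sum_{t=1}^{n-1}\left(P_t/2+Q_t\right)\ge n-1.\qquad∎$$

### Proof of Theorem 3.2

Let $w_1,\dots,w_q$ be the unit vectors of a regular simplex. Their sum is zero, and their pairwise inner products are $-1/(q-1)$. Assign ranks $\rho(o)=0$ and $\rho(a_i)=\rho(b_i)=i$, and give the remaining vertices of $G$ the ranks $q+1,q+2,\dots$. Vertices on one level then have distinct ranks. Choose $h,w_{q+1},w_{q+2},\dots$ orthonormal and orthogonal to the simplex. For each position $(i,j)$ with $\rho(i)<\rho(j)$, put

$$v_{ij}:=w_{\rho(j)},\qquad v_{ji}:=-w_{\rho(j)}.$$

We check feasibility. If $\rho(i)<\rho(j)<\rho(k)$ on one level, then $v_{ij}+v_{jk}+v_{ki}=w_{\rho(j)}$, which gives (3.8). Since $h$ is orthogonal to every $v_{lm}$, the left-hand side of (3.10) is $1\pm\langle w_{\rho(j)},v_{lm}\rangle\ge0$. For (3.9), we may assume that no two of $u,v,w$ are equal or opposite. Their inner products then have absolute value at most $1/(q-1)\le1/3$, so $\|u+v+w\|^2\ge3-2=1$.

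For $1\le i<j\le q$ we have $v_{ob_j}=v_{a_ia_j}=v_{b_ib_j}=w_j$ and $v_{b_io}=-w_i$. The three pairs of disjoint edges from legs $i$ and $j$ therefore have the values

$$c(oa_i,b_ja_j)=0,\qquad c(b_ia_i,b_ja_j)=0,\qquad c(b_ia_i,oa_j)=\frac{1+\langle w_i,w_j\rangle}{2}.$$

The equality in (A.2) and $w_1+\dots+w_q=0$ now give $c(W_q)=q(q-2)/4=(q-1)^2/4-1/4$. ∎
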